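# OCCAM'S RAZOR DOES NOT SUFFICE FOR ON-LINE OR PRIVATE LEARNING, RELATIVE TO AN ORACLE

Claude

*Autonomous unpublished manuscript*

We construct an oracle relative to which the class of all Boolean circuits, oracle gates included, has a deterministic Occam-algorithm, and so is polynomially learnable under every distribution. Relative to the same oracle, on-line learning, exact learning from queries and differentially private learning of polynomial-size circuits take time exponential in the number of inputs, and a language in UP ∩ coUP is exponentially hard on average for circuits.

*Keywords:* Occam's Razor, machine learning, mistake bounds, differential privacy, average-case complexity, relativization

> "Life is understood backwards, but it must be lived forwards"
> after S. Kierkegaard, 1843

## 1. Introduction

A short explanation of past observations is a good guide to further observations from the same source. Blumer, Ehrenfeucht, Haussler and Warmuth [5] showed that the explanation need only be nearly the shortest. An efficient method of finding one, which they called an Occam-algorithm, is therefore a learning algorithm in the sense of Valiant [20]. Converses were proved in [6,19]; see [11] for a recent survey.

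Short descriptions have other uses. A target described by $s$ bits can be predicted on any sequence of points with about $s$ mistakes, and identified with about $s$ equivalence queries [1,18]. It can also be learned to constant accuracy from $O(s)$ observations while keeping each of them private [16]. The general methods for these tasks take exponential time.

Suppose, then, that we had an Occam-algorithm for all Boolean circuits. Would these other forms of induction become feasible? Would it let us solve NP problems, at least on average? The second question extends one in [5], which asks whether P ≠ NP rules out such an algorithm.

We show that both answers are negative relative to an oracle. Consequently no relativizing argument can turn a learner for circuits into an on-line, exact or private one. Nor can such an argument derive the hardness of learning from exponential average-case hardness in NP ∩ coNP. Targets and hypotheses have access to the whole oracle, so this covers arguments that build the learner's own code into a target.

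Blum [4] separated Valiant's model from the on-line model, assuming one-way functions. Bun and Zhandry [9] separated it from private learning, assuming a form of order-revealing encryption. These results concern specially designed classes, and their assumptions make general circuits unlearnable. Hazan and Koren [12] gave on-line lower bounds in the presence of an optimization oracle, again for the given class only. In the other direction, an NP oracle makes circuits exactly learnable [8].

Among oracle results, Ko [17] showed that finding a shortest consistent program need not be NP-complete. Wee [21] obtained average-case hardness without one-way functions. This does not give learnability, because learning can be hard relative to an oracle without one-way functions [22]. Hirahara and Nanashima [15] gave an oracle relative to which NP is easy on average and learning is hard. We obtain the opposite separation, so that neither kind of hardness implies the other by a relativizing proof.

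We do not settle the unrelativized questions. In particular, our result does not constrain nonrelativizing methods such as those of [14]. For other obstacles and partial results on basing the hardness of learning on NP, see [2,3].

## 2. The Razor relativized

Let $A$ be an oracle. A *circuit* has Boolean gates and $A$-gates. It reads finitely many of the variables $x_1,x_2,\dots$, and variables beyond the end of the input are taken to be 0. Its *complexity* is its length in a standard binary encoding. Thus a circuit of complexity $s\ge2$ makes at most $s$ queries, each of length at most $s$.

A *sample* of $f$ is a sequence of observations $(x,f(x))$. Following [5], an *Occam-algorithm* with parameters $c\ge1$ and $0\le\alpha<1$ runs in time polynomial in the length of the sample. Given $m$ observations of a target of complexity at most $s$, it returns a consistent circuit of complexity at most $s^cm^\alpha$.

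We compare this with three other kinds of learner, all of which may be randomized.

* An *on-line learner* receives one point in each round, predicts its value, and is then told the true value.
* An *exact learner* may ask for the value of the target at any point (a membership query). It may also propose any circuit, and it receives a counterexample if one exists (an equivalence query). It succeeds when it proposes a circuit equivalent to the target.
* A learner $L$ that maps samples of size $m$ to circuits is *private* if
$$\Pr[L(\sigma)\in E]\le e\,\Pr[L(\sigma')\in E]+\frac1{10m}$$
for every set $E$ of circuits and all samples $\sigma,\sigma'$ that differ in one observation. This is $(1,1/(10m))$-differential privacy.

A *program* is a program for a fixed universal oracle machine. It may depend arbitrarily on $A$ and on the parameter $n$ below, so bounds against programs are nonuniform.

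**2.1. Theorem.** *There are an oracle $A$, a constant $c$, and families $C_n$ of circuits with $O(n)$ inputs and complexity $n^{O(1)}$, such that the following hold relative to $A$. Here $N=2^n$.*

(i) *The class of all circuits has a deterministic Occam-algorithm with parameters $c$ and $\alpha=0$.*

(ii) *For all large $n$, every on-line learner with a program of at most $N^{1/2}$ bits, taking at most $N^{1/2}$ steps per round, makes at least $N/3$ mistakes in expectation on some target in $C_n$ and some sequence of points.*

(iii) *For all large $n$, no exact learner whose program length and running time are at most $N^{1/4}$ succeeds with probability at least $2/3$ for every target in $C_n$ and every choice of counterexamples.*

(iv) *There is a language in $\mathrm{UP}\cap\mathrm{coUP}$ such that, for all large $n$, every circuit of complexity at most $N$ decides it correctly on at most a fraction $1/2+1/N$ of the strings of length $5n$.*

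(v) *For every randomized algorithm $L$ the following holds for all large $n$ and all $m\le N^{1/4}$. If $L$, given $n$ and a sample of size $m$, is private and takes at most $N^{1/4}$ steps, then its expected error exceeds $1/3$ for some target in $C_n$ and some distribution.*

By (i) and [5, Theorem 2.3], all circuits of complexity $s$ can be learned in polynomial time relative to $A$. Error $\varepsilon$ and confidence $1-\delta$ require $O((s^c+\ln(1/\delta))/\varepsilon)$ observations.

The oracle will hide long chains of random strings, in which each string unlocks the labels of the earlier ones. This pattern is due to Blum [4]. The difficulty lies in proving (i) for *all* circuits. For example, a sample may consist of hidden strings, all masked by one string that is stored in the target. The oracle must then help the learner to use strings that it has never seen. But an unrestricted search would find the end of a chain, and so defeat (ii)–(v). Moreover, any search that we provide becomes available to the targets, and must itself be learned.

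## 3. A search that finds little

Our search returns the earliest set, in a fixed list, that consists entirely of hidden strings. The list is drawn by weighted min-wise sampling (cf. [7]). The next lemma says that it favors large sets of moderate probability, and yet, whatever is already known, leaves few possibilities for what is new in the answer.

For $w\ge2$, let $\Omega$ be the set of binary strings of length at most $w$, and let $\mathcal V_w$ be the family of subsets of $\Omega$ with at most $w$ elements. Given a linear order $\prec$ on $\mathcal V_w$ and any set $S$ of strings, let $\mathrm{first}(S)$ be the earliest member of $\mathcal V_w$ contained in $S$. It exists because $\emptyset\in\mathcal V_w$.

**3.1. Lemma.** *For every probability distribution $\mu$ on $\mathcal V_w$ there is a linear order with the following properties.*

(a) *If $\mu(U)w^{|U|}>8w^2$, then $\mathrm{first}(S)\ne\emptyset$ for every $S\supseteq U$.*

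(b) *For every finite $S$ and $j\ge1$, at most $(24(|S|+1)w^3)^j$ sets of size $j$ have the form $V\setminus S$ with $V\prec\mathrm{first}(S)$.*

(c) *Each set $\mathrm{first}(S)$ is contained in a set of positive probability.*

**Proof.** Define
$$p(V)=w^{|V|}\Pr_{U\sim\mu}[V\subseteq U],\qquad Z(S)=\sum_{V\subseteq S}p(V).$$
Give $\emptyset$ the key 1. Give each nonempty $V$ an independent exponential key of rate $p(V)$, with key $\infty$ if $p(V)=0$. Order the sets by increasing key, breaking ties arbitrarily. Then (c) holds, since $\mathrm{first}(S)$ has key at most 1.

It suffices to consider $S\subseteq\Omega$. Put $t=(w+2)(|S|+1)$ and $\theta=2t/Z(S)$. If $Z(S)\le2t$, the key of $\mathrm{first}(S)$ is at most $1\le\theta$. Otherwise the nonempty subsets of $S$ have total rate $Z(S)-1\ge Z(S)/2$. In either case, except with probability at most $e^{-t}$,
$$\text{the key of }\mathrm{first}(S)\text{ is at most }\theta.\tag{1}$$

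Call a nonempty set $Y$ *early* if $Y=V\setminus S$ for some $V$ with key at most $\theta$. These events are independent for different $Y$. A set $U\in\mathcal V_w$ has at most $w^j$ subsets of size $j$. Hence the expected number of early sets of size $j$ is at most
$$\theta\sum_{R\subseteq S}\ \sum_{\substack{|Y|=j\\ Y\cap S=\emptyset}}p(R\cup Y)\le\theta w^{2j}\sum_{R\subseteq S}p(R)=2tw^{2j}.$$
A sum of independent indicators reaches a value $x$ that is at least six times its mean with probability at most $2^{-x}$. Thus, except with probability at most $w2^{-12t}$,
$$\text{for each }j\text{ there are at most }12tw^{2j}\text{ early sets of size }j.\tag{2}$$

The two failure probabilities add up to at most $2^{1-t}$. There are at most $2^{(w+1)k}$ sets $S$ of size $k$, and
$$\sum_{k\ge0}2^{(w+1)k}\,2^{1-(w+2)(k+1)}=2^{-w}<1.$$
We may therefore fix keys for which (1) and (2) hold for every $S$.

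By (1), the sets counted in (b) are early. Since $12tw^{2j}\le(24(|S|+1)w^3)^j$, property (b) follows. For (a), apply (1) with $S=U$. Here $2t\le8w^2<Z(U)$, so some subset of $U$ has key less than 1 and precedes $\emptyset$. □

We now describe the hidden strings. Let $K$ be a constant, to be fixed in Section 4. A *token of order* $n\ge1$ is a string $(a,i,\xi)$ whose three parts have lengths $5n$, $n$ and $Kn$. We call $a$ its *chain*, $i$ its *index*, $(a,i)$ its *name* and $\xi$ its *secret*. A token $u$ *covers* $v$ if they have the same chain and $u$ has the larger index.

A *world* is a set of tokens with distinct names, together with a one-bit *label* for each token that is covered by another member of the set. Any subset of a world is a *subworld*. It retains only the labels of the tokens that are covered within it. Since just one token of each nonempty chain is uncovered, adding a token to a world creates at most one new label.

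In a world $W$ there are three kinds of *call*. Each has an answer and a *certificate*, which is a subset of $W$.

* $\mathrm{Open}(u,v)$ returns $\{u,v\}\cap W$. If both strings belong to $W$ and $u$ covers $v$, it also returns the label of $v$. The certificate is $\{u,v\}\cap W$.
* $\mathrm{Find}(z,X,F)$, where $X$ and $F$ are finite sets of tokens, returns $V=\mathrm{first}((W\cup F)\setminus X)$. It uses an order $\prec_z$ on $\mathcal V_{|z|}$ supplied by Lemma 3.1. The certificate is $V\setminus F$.
* $\mathrm{Fit}(z)$ returns an answer that depends only on $z$. The certificate is empty.

The orders $\prec_z$ and the answers $\mathrm{Fit}(z)$ are specified in Definition 3.3. They do not depend on $W$.

The certificate can be read off from the call and its answer. Every call is also *local*: it has the same answer in $W$ as in any subworld that contains its certificate. For Find, this holds because the set returned is still available in the subworld and no earlier set has become available.

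A *procedure of cost* $T$ is a deterministic procedure that, in every world, makes at most $T$ calls, each of length at most $T$. Its other computation is unrestricted. It *touches* the tokens in the certificates of its calls. Let it run in a world $W$ that has $D$ as a subworld. Its *state over* $D$ at a given moment is the subworld formed by $D$ and the tokens touched so far. Tokens outside $D$ are called *new*. By locality, running the procedure in this state reproduces its run in $W$ up to that moment.

The following count is an encoding argument in the manner of [10].

**3.2. Lemma.** *Fix a procedure of cost $T\ge2$ and a world $D$ with at most $T$ tokens. Over all moments and all worlds extending $D$, at most $T^{15j}$ states have exactly $j$ new tokens.*

**Proof.** The new tokens arrive in batches, one for each call that enlarges the state. There are at most $2^j$ choices for the sequence of batch sizes, $T^j$ for the calls at which the batches arrive, and $2^j$ for the new labels. Between these calls, the current state determines the run.

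Consider a batch $Y$ of size $k$ that arrives in state $S$. If the call is Open, there are at most two choices for $Y$. If it is $\mathrm{Find}(z,X,F)$, with answer $V$, put $S'=(S\cup F)\setminus X$. Then $Y=V\setminus S'$ and $V\prec_z\mathrm{first}(S')$. Each certificate has at most $T$ tokens, so
$$|S'|+1\le T^2+2T+1\le3T^2.$$
Lemma 3.1(b) leaves at most $(72T^5)^k$ choices for $Y$. The number of states is therefore at most $(288T^6)^j\le T^{15j}$. □

The oracle associated with a world consists of the pairs $\langle q,k\rangle$ such that bit $k$ of the answer to the call $q$ is 1. Answers are written in a self-delimiting code, and a pair is at least as long as its call. Thus a circuit can be run in any world.

A *problem* is a triple $\pi=(s,\sigma,D)$. Here $s\ge2$ is written in unary, $\sigma$ is a sample, and $D$ is a finite world whose tokens have length at most $s$. Put $B=|\pi|^2$, and let $z(\pi)$ be the code of $\pi$, padded unambiguously to length $w=B^{20}$. For a circuit $g$ of complexity at most $s$, let $P_g$ be the procedure that evaluates $g$ at all points of $\sigma$. It has cost $B$. Its calls, and the tokens it touches, have length at most $s$.

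**3.3. Definition.** We define $\prec_z$ and $\mathrm{Fit}(z)$ by induction on $|z|$. If $z$ is not of the form $z(\pi)$, then Find always returns $\emptyset$ and Fit returns "none". Otherwise let $z=z(s,\sigma,D)$.

(a) Choose uniformly a string $g$ of length at most $s$ and a number $j\in\{1,\dots,w\}$. Then choose uniformly one of the possible states of $P_g$ over $D$ that have $j$ new tokens, and take its set of new tokens. Take $\emptyset$ if $g$ is not a circuit or there is no such state. Let $\mu_z$ be the distribution of this set, and let $\prec_z$ be an order given for $\mu_z$ by Lemma 3.1.

(b) Consider pairs $(g,D')$, where $g$ has complexity at most $s$ and $D'$ is a world extending $D$ by at most $s+12$ tokens of length at most $s$. Then $\mathrm{Fit}(z)$ is the lexicographically first such pair for which $g$, run in $D'$, is consistent with $\sigma$. It is "none" if there is no such pair.

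Both clauses refer only to calls of length at most $s<|z|$, so the induction is well founded. Every answer has length polynomial in the length of its call. The extra tokens proposed by Fit are only guesses, and need not belong to the world in which the call is made.

**3.4. Lemma.** *Let $z=z(s,\sigma,D)$, where $D$ is a subworld of $W$. Suppose that some circuit of complexity at most $s$, run in $W$, is consistent with $\sigma$. Then $\mathrm{Fit}(z)$ is not "none", or $\mathrm{Find}(z,D,\emptyset)$ is nonempty in $W$.*

**Proof.** Let $g$ be such a circuit, and run $P_g$ in $W$. If its final state $D'$ over $D$ has at most $s+12$ new tokens, then $(g,D')$ qualifies in Definition 3.3(b), by locality.

Otherwise consider the first state with $j\ge s+13$ new tokens, and let $U\subseteq W\setminus D$ be the set of these tokens. A call touches at most $s$ tokens, so $j\le2s+12\le w$. By Lemma 3.2,
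$$\mu_z(U)\,w^j\ \ge\ 2^{-s-1}w^{-1}B^{-15j}w^j\ =\ 2^{-s-1}B^{5j-20}\ \ge\ 2^{-s-1}B^{5s+45}\ >\ 8w^2.$$
Now apply Lemma 3.1(a). □

## 4. The Occam-algorithm

From now on $W$ is the *random world*. It has one token for every name of every order, and all its secrets and labels are independent and uniform. The oracle $A$ will be the one associated with a suitable outcome.

We first show that a hypothesis from Fit can carry its guesses with it, without having to store all of $D$.

**4.1. Lemma.** *Let $(g,D')=\mathrm{Fit}(z(s,\sigma,D))$. In polynomial time one can construct a procedure $h$ which, run in $D$, computes the same function as $g$ run in $D'$. In every world, $h$ makes $O(s)$ calls of length $O(s^2)$ and touches only tokens of length at most $s$. It can be converted in polynomial time to an equivalent circuit of complexity at most $s^c$, for a constant $c$.*

**Proof.** Let $F=D'\setminus D$. For each chain that meets both $F$ and $D$, call its token of largest index in $D$ the *anchor*. The procedure stores $F$, the anchors, and whatever labels these tokens have in $D'$. This takes $O(s^2)$ bits.

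The procedure evaluates $g$. It leaves calls to Fit unchanged, and replaces $\mathrm{Find}(z',X,F')$ by $\mathrm{Find}(z',X,F'\cup F)$. For $\mathrm{Open}(u,v)$ it makes the call and adds $\{u,v\}\cap F$ to the set returned. If both tokens are now present and $u$ covers $v$, it obtains the label of $v$ from the first of these rules that applies:

1. If $v$ is in $F$ or is an anchor, use the stored label.
2. If the chain of $v$ has an anchor $u'$, call $\mathrm{Open}(u',v)$.
3. Use the label returned by $\mathrm{Open}(u,v)$.

If the rule yields no label, it uses 0.

Suppose that $h$ is run in $D$. Under rule 2, the anchor covers $v$ in $D$. Under rule 3, the chain does not meet $F$, so both $u$ and $v$ are in $D$. Hence every call of $g$ is answered as it would be in $D'$.

Each oracle gate of $g$ has been replaced by an oracle computation of length polynomial in $s$. The usual simulation of machines by circuits gives the last assertion. □

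On a sample $\sigma$, the algorithm runs *stages* $s=2,3,\dots$ until one of them gives an output. Each stage starts with $D=\emptyset$ and repeats the following *round*, with $z=z(s,\sigma,D)$.

1. If $\mathrm{Find}(z,D,\emptyset)$ is nonempty, add its first token to $D$ and start a new round.
2. If $\mathrm{Fit}(z)$ is "none", end the stage without output.
3. Otherwise construct $h$ by Lemma 4.1, and run it in $W$ at all points of $\sigma$. If it touches a token outside $D$, add the first such token to $D$ and start a new round. If not, output $h$ as a circuit.

When a token is added, at most one call to Open supplies the new label. Thus $D$ is always a subworld of $W$. Its tokens have length at most $s$, by Lemmas 3.1(c) and 4.1.

Let $I$ be the length of the code of $(s,\sigma)$, with $s$ in unary, and put $r=I+16$. During the first $r$ rounds the problem $(s,\sigma,D)$ has length $O(r^2)$. These rounds therefore form a procedure of cost $r^{c_1}$, for an integer $c_1\ge1$. This integer does not depend on $K$, since tokens enter the estimate only as strings of length at most $s$. We now fix
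$$K=24(15c_1+1).$$

**4.2. Lemma.** *With probability more than $1/2$, every stage on every sample ends within $I+16$ rounds.*

**Proof.** Fix $(s,\sigma)$. If the stage does not end within $r$ rounds, then these rounds reach a state over $\emptyset$ with $j\ge r$ tokens. By Lemma 3.2, there are at most $r^{15c_1j}\le j^{15c_1j}$ possible states of size $j$.

Fewer than $2^{6x+1}$ names have order at most $x$. Hence, among $j\ge16$ tokens with distinct names, at least half have order greater than
$$\frac{\log_2j-2}{6}\ge\frac{\log_2j}{12}.$$
The probability that all $j$ tokens belong to $W$ is therefore at most $j^{-Kj/24}$. So the stage fails to end in time with probability at most
$$\sum_{j\ge r}j^{-j}\le2\cdot16^{-I-16}.$$
There are at most $2^I$ inputs of length $I$, and the sum over all inputs is less than $1/2$. □

**Proof of Theorem 2.1(i).** Assume the event of Lemma 4.2. Then each stage takes time polynomial in $s$ and the length of $\sigma$.

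Suppose that a stage outputs $h$. On the sample, $h$ touched only tokens of $D$. By locality, its values in $W$ at these points equal its values in $D$. These are the values of $g$ in $D'$, so $h$ is consistent with $\sigma$.

Let $s^*$ be the least complexity of a consistent circuit. It is at most the complexity of the target. It is also polynomial in the length of $\sigma$, since a circuit can list the positive observations. By Lemma 3.4, stage $s^*$ cannot end without output. The algorithm therefore halts in polynomial time with a consistent circuit of complexity at most $(s^*)^c$. □

## 5. What remains hard

Write $t(a,i)$ for the token of $W$ with name $(a,i)$, where $0\le i<N=2^n$. Write $b(a,i)$ for its label when $i\le N-2$. For $a\in\{0,1\}^{5n}$, define $f_a$ on inputs of length $(K+6)n$ by
$$f_a(x)=1\iff \mathrm{Open}(t(a,N-1),x)\text{ returns the label }1.$$
Thus $f_a(t(a,i))=b(a,i)$ for $i\le N-2$, and $f_a$ is 0 elsewhere. A circuit for $f_a$ needs to store only one token. Let $C_n$ consist of these circuits.

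We will use the following estimate several times. Let $D$ be the subworld of $W$ on a fixed set of at most $N^7$ names, including all names of order less than $n$. Condition on $D$, and optionally on any further labels. Consider a procedure of cost $N^7$ that is determined by this information. Any $j$ given new tokens all belong to $W$ with probability at most $N^{-Kj}$. Since $K\ge109$, Lemma 3.2 gives, for every $J\ge1$,
$$\Pr[\text{at least }J\text{ new tokens are touched}]\le\sum_{j\ge J}N^{(105-K)j}\le2N^{-4J}.\tag{3}$$

**5.1. Lemma.** *With probability 1, the following holds for all large $n$ and all $i\le N-2$. Let a deterministic program of at most $N^2$ bits make at most $N^2$ calls, each of length at most $N^2$. Then, given $t(a,0),\dots,t(a,i)$, it outputs $b(a,i)$ for at most a fraction $1/2+1/N$ of the chains $a$ of order $n$.*

**Proof.** Fix $n$, $i$ and a program. In any world, stop the program if it would exceed the stated bounds, and take its output to be 0 if it gives none.

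Let $D$ consist of all tokens of order less than $n$, and all tokens of order $n$ with index at most $i$. Condition on $D$. No token $t(a,i)$ is covered in $D$, so the $N^5$ labels $b(a,i)$ remain independent and uniform.

Running the program for every $a$ is a procedure of cost $N^7$. By (3), it touches fewer than $N^2$ new tokens, except with probability at most $2N^{-4N^2}$. In that case Lemma 3.2 places its final state in a list of at most $N^{105N^2}$ states, and this list is determined by $D$ and the program.

Each state in the list determines all $N^5$ outputs. By Hoeffding's inequality, a fixed vector of outputs is correct on more than a fraction $1/2+1/N$ of the chains with probability at most $e^{-2N^3}$. Summing over $i$ and over programs, the assertion fails at $n$ with probability at most
$$N\,2^{N^2+1}\left(2N^{-4N^2}+N^{105N^2}e^{-2N^3}\right).$$
This is summable over $n$, so the Borel–Cantelli lemma applies. □

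**Proof of Theorem 2.1(ii)–(iv).** Assume the event of Lemma 5.1, and let $n$ be large. A program that is given $t(a,0),\dots,t(a,i)$ can obtain $b(a,0),\dots,b(a,i-1)$ by calling Open.

For (ii), choose $a$ uniformly and present $t(a,0),\dots,t(a,N-2)$ in order. Fix the learner's coin tosses, of which there are at most $N^{3/2}$. Its prediction at $t(a,i)$ can be computed by replaying the earlier rounds, and this replay meets the bounds of Lemma 5.1. The expected number of mistakes is therefore at least
$$(N-1)(1/2-1/N)\ge N/3.$$
Some $a$ attains this bound.

For (iii), let the target be $f_a$. Whenever possible, answer an equivalence query with the counterexample $t(a,j)$ of least index $j\le N-2$. Call $j$ the *position* of the query, and let the position be $\infty$ if there is no such counterexample. A membership query has position $j$ if its point is $t(a,j)$, and position $-1$ otherwise.

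Fix the learner's coin tosses. A program given $t(a,0),\dots,t(a,i)$ can recognize and answer every query of position less than $i$. Let it simulate the learner up to the first query of position at least $i$, and then predict $b(a,i)$ as follows.

* If the query proposes a circuit $h$, output $h(t(a,i))$.
* If it asks for the value at $t(a,j)$ with $j>i$, obtain $b(a,i)$ from Open.
* If it asks for the value at $t(a,i)$, output 0.

The prediction is correct unless that query has position exactly $i$. A successful run makes at most $N^{1/4}$ queries, and the last has position $\infty$. For such a run the prediction is therefore wrong for at most $N^{1/4}$ values of $i$.

The simulation makes $O(N^{3/2})$ calls and meets the bounds of Lemma 5.1. If the learner succeeded with probability $2/3$, then the average accuracy over $a$, $i$ and the coin tosses would be at least $2/3-o(1)$. This contradicts the lemma.

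For (iv), take the language of all chains $a$ with $b(a,0)=1$. The pair $t(a,0),t(a,1)$ is a unique witness for either answer, and one call to Open checks it. Strings that are not chains are rejected by their length. The hardness is the case $i=0$ of Lemma 5.1. □

For private learning we use a reidentification argument, as in [9]. An accurate hypothesis must touch a token from its sample, and a private one cannot often do so.

**Proof of Theorem 2.1(v).** We show that the assertion holds with probability 1. There are countably many algorithms, so we may fix $L$. Stop it after $N^{1/4}$ steps, and let its output be a constant circuit if it has not produced a circuit.

Fix the chain $a=0^{5n}$, and write $t_i=t(a,i)$. The target is $f_a$, and the distribution is uniform on $t_0,\dots,t_{N-2}$. Let $W_{<n}$ be the subworld of tokens of order less than $n$.

A *draw* consists of the coin tosses of $L$ and independent uniform indices $i_0,\dots,i_m\in\{0,\dots,N-2\}$. The test point is $t_{i_0}$. Let $\sigma_0$ be the sample at $t_{i_1},\dots,t_{i_m}$. For $1\le k\le m$, let $\sigma_k$ be $\sigma_0$ with its $k$th observation replaced by a fixed one. For $0\le k\le m$ put
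$$D_k=W_{<n}\cup\{t_{i_l}:1\le l\le m,\ l\ne k\}.$$
Let $E_k$ be the event that $L(\sigma_k)$ touches a token outside $D_k$, or that its output, evaluated at $t_{i_0}$, touches a token outside $D_k\cup\{t_{i_0}\}$.

Fix the draw and all labels, and apply (3) twice with $J=1$. This gives $\Pr[E_k]\le4N^{-4}$. By Markov's inequality and the Borel–Cantelli lemma, almost every $W$ satisfies
$$\sum_{k=0}^m\Pr_{\rm draw}[E_k]\le1/N\tag{4}$$
for all large $n$ and all $m\le N^{1/4}$.

Define the *isolated prediction* at $t_i$ by running $L(\sigma_0)$ in $D_0$, and then evaluating its output at $t_i$ in $W_{<n}\cup\{t_i\}$. Fix the coin tosses, the indices $i_1,\dots,i_m$, all secrets, and all labels except those of the tokens $t_i$ that are absent from the sample. The isolated predictions are now fixed, while at least $N-1-m$ of the labels they predict are independent and uniform. By Hoeffding's inequality, at least $0.45(N-1)$ predictions are wrong, except with probability $e^{-\Omega(N)}$. By Markov's inequality and the Borel–Cantelli lemma again, almost every $W$ satisfies
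$$\Pr_{\rm draw}[\text{the isolated prediction at }t_{i_0}\text{ is wrong}]\ge0.44\tag{5}$$
for all large $n$ and all $m\le N^{1/4}$.

Fix such a world, and suppose that $L$ is private. The indices $i_0,\dots,i_m$ are distinct except with probability $o(1)$. For distinct indices and $k\ge1$, consider the set of circuits that touch $t_{i_k}$ when evaluated at $t_{i_0}$ in $W$. If $L(\sigma_k)$ lies in this set, then $E_k$ occurs. Privacy and (4) now bound the probability that the indices are distinct and the output of $L(\sigma_0)$ touches one of $t_{i_1},\dots,t_{i_m}$ at the test point by
$$\sum_{k=1}^m\left(e\Pr_{\rm draw}[E_k]+\frac1{10m}\right)\le\frac eN+\frac1{10}.$$

If none of these tokens is touched at the test point and $E_0$ does not occur, then the actual prediction equals the isolated one, by locality. By (4) and (5), the expected error is at least $0.44-0.1-o(1)>1/3$. □

The event of Lemma 4.2 has probability more than $1/2$, and the events used in this section have probability 1. Some world therefore satisfies all of them. Its oracle proves Theorem 2.1.

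## 6. Open problems

The main question left open is the unrelativized one. Does polynomial learnability of ordinary circuits imply their on-line learnability, or the average-case easiness of NP? By Theorem 2.1, a proof would have to use a property of circuits that fails in the presence of oracle gates. It would be useful to know whether the obstacle persists when a low-degree extension of the oracle is also available.

Our construction makes all the stronger tasks hard at once. Is there an oracle relative to which all circuits can be learned both on-line and privately in polynomial time, while NP remains hard on average for circuits?

Finally, there are no one-way functions relative to $A$, since the construction of unlearnable circuits from one-way functions relativizes [13,20]. The hardness of on-line learning here comes only from the order in which information arrives. Is there a natural computational problem whose hardness is of this kind?
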